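# THE PRICE OF A SHORT CHAIN-OF-THOUGHT: AN EXACT ROOT LAW FOR STEP-BY-STEP KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chain-of-thought (CoT) demonstrations let a learner fit a task one step at a time, so that the hardest step sets the cost of learning. We determine how far the *best possible* decomposition into $k$ steps can lower this cost, measured by squared weight norm, when the steps use rotation-invariant kernels with Lipschitz features. The intermediate steps may have any width, and both they and the kernels may depend on the target. For the task of applying a fixed function of degree $D\ge2$ to each of $m$ input blocks, the optimal cost is $m^{\tau^*+o(1)}$, where $\tau^*$ is the least average of $k$ positive integers with product at least $D$. Thus $k$ steps take a $k$-th root of the exponent, and no decomposition does better. The proof shows that every kernel chain becomes a low-degree polynomial after a few threshold queries about its input. It also shows that $\Theta(\log n)$ steps are necessary and sufficient to learn $\sqrt n$ parities of $n$ bits at polynomial cost, and that no constant number of steps suffices for read-once DNF.

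## 1 INTRODUCTION

Worked solutions teach more than final answers, and language models benefit from them through chain-of-thought prompting (Wei et al., 2022). The paper *Chain-of-Thought Provably Enables Learning the (Otherwise) Unlearnable* (Anonymous, n.d.) explains this benefit through *step-by-step learning*. A Transformer fits each demonstrated step by kernel gradient descent and composes the results. A task is then learnable whenever it splits into a constant number of learnable steps, which suggests designing a CoT by repeatedly splitting its hardest step.

This theory evaluates a given decomposition. It cannot certify that one is optimal, or that a short one fails to exist, because its lower bound is generally uninformative once an intermediate step is allowed. We therefore ask:

*Among all decompositions of a task into $k$ steps, how easy can the hardest step be?*

A natural guess is that degrees multiply. A kernel step of cost $m^\tau$ in dimension about $m$ fits polynomials of degree $\tau$, so $k$ steps should reach degree $\tau^k$. As stated, the guess is false. A parity of degree $n$ takes two steps of cost $O(n^2)$: add the relevant bits, then take a cosine. The designer controls the distribution that each later step sees, and can make it low-dimensional, clustered, or structured at many scales. We show that all such devices amount to a small number of bits about the input. Given those bits, the guess is right.

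**Problem Setup.** We study compositions $h_k\circ\cdots\circ h_1$ of predictors $h_i=W_i\phi_i$ with rotation-invariant kernels. This includes the Transformer construction of Anonymous (n.d., Appendix A.1), whose attention scores are functions of inner products between intermediate steps. Our lower bounds concern the composed predictor, so they hold regardless of which demonstrations produced it.

### 1.1 Contributions

**Main Results.** Informally, we prove the following.

1. At cost $m^\tau$ per step, for integer $\tau$, a $k$-step CoT recovers the part of a blockwise task of degree at most $\tau^k$, and no CoT recovers more. We also find the exact threshold for every real $\tau\ge1$. (Section 3)
2. Some simple tasks remain hard under every short CoT. Learning $\sqrt n$ parities in a constant number $k$ of steps costs $\exp(n^{\Theta(1/k)})$, and polynomial cost takes $\Theta(\log n)$ steps. A read-once DNF with $m$ terms of width $w\le\frac18\log m$ takes $\Theta(\log w)$ steps. (Section 4)

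The lower bounds follow from one simulation theorem (Theorem 4). It holds at every input, does not depend on the widths, and allows skip connections and multiple heads with arbitrary projections.

### 1.2 Related Work

Intermediate supervision makes efficient computations learnable when enough steps are shown (Wies et al., 2023; Malach, 2024; Joshi et al., 2025). Malach (2024) bounds the length from below when each step is a sparse parity, and asks for general tools to prove such bounds. Tomlinson et al. (2026) and Le et al. (2026) bound numbers of generated tokens, whereas one of our steps may emit a vector of any length. Nadgir et al. (2026) study balanced decompositions in a scaling-law model.

The closest lower bounds concern one kernel step. Ghorbani et al. (2021) and Donhauser et al. (2021) show that rotation-invariant kernel regression learns only low-degree polynomials in high dimension. Their assumptions on the input distribution can fail after the first step of a CoT, so their results cannot be iterated. The case $k=1$ of Theorem 5 is a norm-based version of this barrier. Theorem 4 of Anonymous (n.d.), building on Malach & Shalev-Shwartz (2022), allows arbitrary features and one intermediate step, but is informative only when few first-step predictors are possible.

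Our proofs borrow several ideas. Substituting independent unbiased sketches into a power series comes from Daniely & Granot (2019), who use it for generalization bounds. We keep the sketching residuals as polynomials and track their degrees. The applications adapt the replication argument of Babai et al. (1992), the dimension argument of Smolensky (1987), and the multiparty simulations of Håstad & Goldmann (1991) and Nisan (1993).

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The logarithm $\log$ is binary, and $C$ denotes absolute constants. Inputs lie in the unit ball; a string $x\in\{\pm1\}^n$ is presented as $x/\sqrt n$. Let $\chi_S(x)=\prod_{i\in S}x_i$. The *error* of $h$ on a target $F$ is $\mathbb E|h(x)-F(x)|^2$.

**Step-by-Step Learning (Anonymous, n.d.).** The algorithm $\mathcal A_{\rm CoT}$ receives $N$ demonstrations $(z_0,\dots,z_k)$ with $z_0=x$ and $z_k=F(x)$. It fits $h_i=W_i\phi_i$ to the pairs $(z_{i-1},z_i)$ and returns $h_k\circ\cdots\circ h_1$. By default, each fit uses $t$ iterations of gradient descent on half the mean squared error, starting at zero with step size at most one.

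**Our Setup.** A map $\phi$ from $\mathbb R^d$ to a Hilbert space is *invariant* if $\langle\phi(Oz),\phi(Oz')\rangle=\langle\phi(z),\phi(z')\rangle$ for all orthogonal $O$. It is *normalized* if it is 1-Lipschitz and $|\phi|\le1$. A map given on a ball about the origin is extended by radial projection. After rescaling, this covers polynomial, exponential and Gaussian kernels of any bandwidth.

**Definition 1 (Kernel Chain).** *A step with $H$ heads and cost at most $M$ is a map between Euclidean spaces of the form*
$$z\mapsto Vz+\sum_{j=1}^HW_j\phi_j(Q_jz),\qquad \|V\|,\|Q_j\|\le1,\qquad\sum_j\|W_j\|_F\le\sqrt M,$$
*where each $\phi_j$ is invariant and normalized. A $(k,H,M)$-chain is a composition of $k$ such steps.*

The usual resources of a learner control this cost.

**Lemma 1 (Cost and Resources).** *Suppose the demonstrated steps lie in unit balls, and the $\phi_i$ are invariant, bounded by 1 and $\Lambda$-Lipschitz, with $\Lambda\ge1$. Then $\mathcal A_{\rm CoT}$ returns a $(k,1,t\Lambda^2)$-chain, regardless of $N$. If each fit instead minimizes the sum of squared errors plus $\gamma\|W_i\|_F^2$, it returns a $(k,1,N\Lambda^2/\gamma)$-chain.*

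A lower bound on $M$ therefore bounds the sample size of ridge regression. It also bounds the number of gradient iterations, and hence the depth $kt$ of the Transformer that performs them.

**Definition 2 (Polynomial Tree).** *A polynomial tree is a binary decision tree whose queries have the form "$p(x)\ge0$?" for real polynomials $p$. Each leaf carries a polynomial map, which is evaluated at $x$. A randomized tree is a distribution over trees.*

Finally, let $D_0(s)=1$ and, for $k\ge1$,
$$D_k(s)=\max\{j_1\cdots j_k:\ j_i\in\mathbb Z_{\ge0},\ j_1+\dots+j_k\le s\}.$$
Then $D_k(k\tau)\le\tau^k$, with equality for integer $\tau$, and
$$j\,D_{k-1}(s)\le D_k(s+j)\quad\text{for integers }j\ge0.\tag{1}$$

## 3 OPTIMAL TASK DECOMPOSITION

We first analyze the natural decomposition of a polynomial (Sec 3.1). We then bound what any decomposition can express (Sec 3.2), and show that the two bounds meet (Sec 3.3).

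### 3.1 Learning with Balanced Decompositions

The natural CoT lists partial products of each monomial, multiplying $j_i$ of them at step $i$.

**Lemma 2 (Upper Bound).** *Let $F=\sum_{l=1}^wc_l\chi_{S_l}$ on $\{\pm1\}^n$, where the vectors $c_l$ satisfy $\sum|c_l|^2\le1$, the sets are distinct, and $|S_l|\le D\le j_1\cdots j_k$ for positive integers $j_i$. Put $d=\max(n,wD)$, $j=\max_i j_i$, $\tau=\frac1k\sum_i j_i$ and $K=(2d)^j$.*

*(a) A $(k,1,j^2(2d)^\tau)$-chain computes $F$ exactly.*

*(b) There is a $k$-step CoT from which $\mathcal A_{\rm CoT}$, using the kernel $((1+\langle z,z'\rangle)/2)^j$ and uniform inputs, learns $F$ within $\epsilon$ at every input with probability $1-\delta$. It suffices to take $N=O(K\log(kK/\delta))$ and $t=O(K(k\log K+\log(1/\epsilon)))$.*

### 3.2 Expressiveness of Kernel Chains

We begin with one head. A few queries select a polynomial model of it, whose nonconstant part is proportional to the scale $\rho$ on which it operates.

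**Lemma 3 (Local Model).** *Let $\phi$ be invariant and normalized, let $\|W\|_F\le1$, and let $\lambda\ge1$ be an integer. There are an integer $1\le P\le C\lambda^2$, depending only on $\lambda$, and a randomized tree of depth at most $C\lambda^2$ with queries of degree at most two, such that the following holds. Each leaf specifies $\rho>0$, an orthogonal projection $\Pi$, a vector $A_0$ with $|A_0|\le1$, and linear maps $A_1,\dots,A_P$ with $\|A_p\|_F\le2$. For each $|z|\le2^\lambda$, with probability at least $1-2^{-\lambda}$,*
$$|\Pi z|\le\rho\le|z|+1,\qquad\Big|W\phi(z)-A_0-\rho\sum_{p=1}^PA_p(\Pi z/\rho)^{\otimes p}\Big|\le2^{-\lambda}.\tag{2}$$

Composing these models would multiply the degree by a polylogarithmic factor at each step. Our main technical result reduces that factor to its optimal value.

**Theorem 4 (Simulation).** *Let $h$ be a $(k,H,M)$-chain, let $0<\delta\le1/2$, and let $r\ge1$ be an integer with $4^r\le M$. Put*
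$$L=k\log\frac{kHM}\delta,\qquad\bar\tau=\frac{\log M+C\log(L/\delta)}{2r}.$$
*There is a randomized polynomial tree $\mathcal T$ such that $\Pr[|\mathcal T(x)-h(x)|\le\delta]\ge1-\delta$ for every $|x|\le1$, and:*

1. *its depth is $S\le CkHL^94^r$;*
2. *its leaves have degree at most $D_k(k\bar\tau)\le\bar\tau^k$;*
3. *its queries have degree at most $2\max(\bar\tau,3)^k$.*

*Proof Sketch.* Write each tensor factor in (2) as a random sketch plus a residual. The tree knows the sketch, so only residuals contribute degree. With about $4^r$ queries, each residual shrinks its term by a factor of about $2^r$. Later steps can amplify small terms, so we keep terms of many sizes and sketch each size separately. The total amplification is about $M^{k/2}$. A term using $j_i$ residuals at step $i$ therefore matters only if $r\sum_i j_i\lesssim\frac k2\log M$, and its degree is at most $\prod_i j_i$. The full proof is in Appendix A.4.

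A union bound over leaves gives a criterion for any task and input distribution. If $\mathcal Q$ is the set of polynomial maps of degree at most $D_k(k\bar\tau)$, then for every $\vartheta>\delta$,
$$\Pr_x\big[|h-F|\le\vartheta-\delta\big]\le\delta+2^S\sup_{q\in\mathcal Q}\Pr_x\big[|q-F|\le\vartheta\big].\tag{3}$$

### 3.3 Effects of the Number of Steps

Fix $g:\{\pm1\}^b\to[-1,1]$, with Fourier coefficients $\hat g(S)$. For independent uniform blocks $x_1,\dots,x_m\in\{\pm1\}^b$, let
$$F_g(x)=\big(g(x_1),\dots,g(x_m)\big)/\sqrt m.$$

**Theorem 5 (Root Law).** *Fix $g$, $k$ and a real $\tau\ge1$, and let*
$$\kappa=\sum_{|S|>D_k(k\tau)}\hat g(S)^2.$$
*As $m\to\infty$, the following hold.*

*(a) Every $(k,m^{o(1)},m^{\tau+o(1)})$-chain has error at least $\kappa-o(1)$ on $F_g$.*

*(b) Some $(k,1,O(m^\tau))$-chain has error exactly $\kappa$.*

*(c) If $\tau$ is an integer and $\deg g\le\tau^k$, then $\mathcal A_{\rm CoT}$ learns $F_g$ from a $k$-step CoT, to any fixed accuracy and confidence, with $N,t=O(m^\tau\log m)$.*

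**Implications for CoT Design.** Let $\deg g=D\ge2$. The least cost of reaching a sufficiently small constant error is $m^{\tau^*+o(1)}$, where
$$\tau^*=\min\Big\{\frac{j_1+\dots+j_k}k:\ j_i\in\mathbb Z_{\ge1},\ j_1\cdots j_k\ge D\Big\}\in\big[D^{1/k},\lceil D^{1/k}\rceil\big].$$
For example, $D=64$ gives the following exponents.

| Steps $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Exponent $\tau^*$ | 64 | 8 | 4 | 3 | 2.4 | 2 |

For these tasks, spreading the multiplications evenly across steps is optimal among all decompositions. Wider steps, encoded descriptions of the target, and specially chosen invariant kernels cannot improve the exponent.

## 4 HARDNESS OF LEARNING WITH CHAIN-OF-THOUGHT

Anonymous (n.d.) illustrates two-step CoT on one parity and on DNF with three terms. With many parities or many terms, the number of steps must grow.

### 4.1 Learning Many Parities

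Let $n=m^2$. The task $\mathcal P_n$ consists of all maps $(\chi_{S_1},\dots,\chi_{S_m})/\sqrt m$ with $S_j\subseteq[n]$, under uniform inputs.

**Theorem 6 (Parities).** *There is an absolute $\epsilon_0>0$ such that, for large $n$, some target in $\mathcal P_n$ has the following property. Every $(k,H,n^\tau)$-chain with $H\le n^{1/10}$, $\tau\ge1$ and error at most $\epsilon_0$ satisfies*
$$(C\tau)^k\ge n^{1/100}.$$
*Conversely, for $k\le\lceil\log n\rceil$, $\mathcal A_{\rm CoT}$ learns every target in $\mathcal P_n$ from a $k$-step CoT with $N,t\le n^{O(n^{1/k})}\log(2/(\epsilon\delta))$.*

Thus one parity takes two steps at polynomial cost, while $\sqrt n$ parities take $\Theta(\log n)$ steps, however wide those steps are.

### 4.2 Learning DNF

Criterion (3) says nothing about a single Boolean output, since two constant leaves already cover such a target. Here we use the bound on the degree of the queries.

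**Theorem 7 (DNF).** *Let $m$ be large, let $2\le w\le\frac18\log m$, and let $f=\bigvee_{j=1}^m\bigwedge_{a=1}^wx_{ja}$, with values in $\{0,1\}$. Under some input distribution, every $(k,H,m^\tau)$-chain with $H\le m^{1/8}$, $\tau\ge1$ and error at most $1/20$ satisfies $(C\tau)^k\ge w$. Conversely, a $(k+1,1,m^{O(w^{1/k})})$-chain computes $f$ exactly.*

For $w=\lfloor\frac18\log m\rfloor$ and constant $k$, the cost is superpolynomial. By Lemma 1, no choice or number of demonstrations lets $\mathcal A_{\rm CoT}$ learn this formula with polynomial $t$ and $\Lambda$.

## 5 CONCLUSION AND DISCUSSION

We have found the optimal exponent in the trade-off between the length of a CoT and the cost of its hardest step, for kernel learners on blockwise tasks. Some restriction on the learner is necessary: a non-invariant feature map could contain the target itself, and with $m$ heads one step computes $F_g$ at cost $O(m^2)$.

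Our lower bounds do not cover general MLP features or softmax normalization with unbounded logits. For $\frac12$-Hölder features, such as those of the Laplace kernel, Appendix A.8 retains hardness for constant $k$ but loses the exact exponent. We also leave open whether some polynomial-size formula with one Boolean output requires $\Omega(\log n)$ steps.

## REFERENCES

Anonymous. Chain-of-thought provably enables learning the (otherwise) unlearnable. Manuscript, n.d.

N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.

L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

K. Donhauser, M. Wu, and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*, 2021.

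B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.

N. Joshi et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

T. Le, A. Pavan, and N. V. Vinodchandran. A tight hierarchy for chain of thought. arXiv:2611.09759, 2026.

E. Malach. Auto-regressive next-token predictors are universal learners. *ICML*, 2024.

E. Malach and S. Shalev-Shwartz. When hardness of approximation meets hardness of learning. *JMLR*, 2022.

A. Nadgir, V. Balasubramanian, and P. Chaudhari. How does chain of thought decompose complex tasks? arXiv:2604.08872, 2026.

N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

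A. A. Sherstov. Communication lower bounds using directional derivatives. *JACM*, 2014.

R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

K. Tomlinson, T. Schnabel, A. Swaminathan, and J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*, 2022.

N. Wies, Y. Levine, and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.

## A PROOFS

### A.1 Lemma 1: Cost and Resources

The loss is 1-smooth and initially at most $1/2$. A gradient update $\Delta$ lowers it by at least $\|\Delta\|_F^2/2$. Hence $\sum\|\Delta\|_F^2\le1$, and Cauchy–Schwarz gives $\|W_i\|_F^2\le t$. For ridge regression, comparison with zero gives $\gamma\|W_i\|_F^2\le N$. In both cases, write $W_i\phi_i=(\Lambda W_i)(\phi_i/\Lambda)$. ∎

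### A.2 Lemma 2: Upper Bound

Assume $F$ is nonconstant, the other case being immediate, and order $j_1\ge\dots\ge j_k$. For $0<i<k$, split each $S_l$ into consecutive groups of size $j_1\cdots j_i$, allowing a shorter last group. Let $z_i$ list the parities of these groups, scaled to a unit vector. Its dimension is at most $d$. Every character appearing in $z_i$, including $z_k=F$, is a product of at most $j_i$ characters listed in $z_{i-1}$.

Fix $i$ and an integer $p\ge j_i$. Let $\psi_p(z)=((1,z)/\sqrt2)^{\otimes p}$, which is bounded by 1 and $p$-Lipschitz on the unit ball. Each coordinate of $\psi_p(z_{i-1}(x))$ is a character times a coefficient of size at least $(2d)^{-p/2}$. Therefore
$$\psi_p(z_{i-1}(x))=\sum_Sv_S\chi_S(x),$$
where the nonzero $v_S$ have disjoint supports and $|v_S|^2\ge(2d)^{-p}$. Also $z_i=\sum_Sc'_S\chi_S$, with $\sum|c'_S|^2\le1$ and $c'_S=0$ whenever $v_S=0$. So
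$$W_i^*=\sum_{v_S\ne0}c'_Sv_S^\top/|v_S|^2$$
computes the step exactly, and $\|W_i^*\|_F^2\le(2d)^p$.

**(a)** Take $p=j_i$ and $\alpha_i=(2d)^{\sum_{l\le i}(\tau-j_l)/2}\le1$, so that $\alpha_0=\alpha_k=1$. Use the normalized feature map $\alpha_{i-1}\psi_{j_i}(z/\alpha_{i-1})/j_i$ with weights $j_i\alpha_iW_i^*/\alpha_{i-1}$. This maps $\alpha_{i-1}z_{i-1}$ to $\alpha_iz_i$ at cost at most $j^2(2d)^\tau$.

**(b)** Take $p=j$. The second moment $\sum_Sv_Sv_S^\top$ of the features has rank at most $K$, and its nonzero eigenvalues are at least $1/K$. By the matrix Chernoff bound (Tropp, 2012), its empirical version $\hat\Sigma$ has eigenvalues at least $1/(2K)$ on the same range, except with probability $Ke^{-N/(8K)}$. Take a union bound over the steps.

With step size one, gradient descent returns $W_i^*(I-(I-\hat\Sigma)^t)$. The learned step is $j\sqrt K$-Lipschitz, and it errs by at most $\sqrt Ke^{-t/(2K)}$ at every $z_{i-1}(x)$. The composition therefore errs by at most $k(j\sqrt K)^ke^{-t/(2K)}$. ∎

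### A.3 Lemma 3: Local Model

**Kernel facts.** Write $\mathcal K\preceq\mathcal K'$ if $\mathcal K'-\mathcal K$ is positive semidefinite. Call $f$ *$\mathcal K$-bounded* if $f=W\psi$ for a feature map $\psi$ of $\mathcal K$ and some $\|W\|_F\le1$. We use three standard facts (Aronszajn, 1950).

- A $\mathcal K$-bounded function satisfies $|f(u)|^2\le\mathcal K(u,u)$.
- If $\mathcal K\preceq\mathcal K'$, it is also $\mathcal K'$-bounded, through any feature map $\psi'$ of $\mathcal K'$. Indeed, $\psi'(u)\mapsto\psi(u)$ extends to a contraction.
- A $(\sum_i\mathcal K_i)$-bounded function splits as $\sum_if_i$, with each subsum bounded by the corresponding subsum of kernels. This follows by using a direct sum of feature maps.

By Schoenberg (1942), a continuous invariant kernel on the unit sphere of $\mathbb R^d$, $d\ge3$, has a unique expansion
$$\mathcal K(\zeta)=\sum_{\ell\ge0}a_\ell\Psi_\ell(\zeta),\qquad a_\ell\ge0.$$
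Here $\zeta$ is the inner product and $\Psi_\ell$ is the Gegenbauer polynomial with $\Psi_\ell(1)=1$, itself a kernel. Since $\Psi'_\ell(1)=\ell(\ell+d-2)/(d-1)\ge\ell$, Fatou's lemma gives
$$\mathcal K(1)-\mathcal K(\zeta)\le R^2(1-\zeta)\ \text{ for all }\zeta\quad\Longrightarrow\quad\sum_\ell\ell a_\ell\le R^2.\tag{4}$$

**Domination by powers.** We claim that for every $\ell\ge1$ there is $\mu_\ell\in[1,\ell^2]$ such that
$$\Psi_\ell(\zeta)\preceq2\sum_{p\in I_\ell}\zeta^p,\qquad I_\ell=\mathbb Z\cap[\mu_\ell/4,4\mu_\ell].\tag{5}$$
The recurrence
$$\zeta\Psi_\ell=\frac{\ell+d-2}{2\ell+d-2}\Psi_{\ell+1}+\frac\ell{2\ell+d-2}\Psi_{\ell-1}$$
defines a walk $X_p$ on the nonnegative integers with $X_0=0$ and $\zeta^p=\sum_\ell\Pr[X_p=\ell]\Psi_\ell$. Let $T$ be the hitting time of $\ell$, and let $\mu_\ell=\mathbb ET$. The walk moves up with probability at least $1/2$, so $X_p^2-p$ is a submartingale and $\mu_\ell\le\ell^2$.

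Starting between $0$ and $\ell$ makes the hitting time stochastically smaller. Considering successive blocks of $s$ moves therefore gives $\Pr[T\le s]\le s/\mu_\ell$. Together with Markov's inequality, this yields $\Pr[T\in I_\ell]\ge1/2$. So $\Psi_\ell$ has coefficient at least $1/2$ in $\sum_{p\in I_\ell}\zeta^p$, proving (5).

**Step 1: a finite set of directions.** Put $f=W\phi$, $Z=2^\lambda$ and $\eta=2^{-C_0\lambda}$, with $C_0$ a large integer constant. If $d\le3$, read $z$ to accuracy $\eta$ by binary search and use a constant model, with $\Pi=0$ and $\rho=1$. Assume now that $d\ge4$. For a unit vector $c$, write $\Pi_c=I-cc^\top$.

Let $\mathcal G=\eta\mathbb Z\cap[-2Z,2Z]$. Consider each radius $R=\sqrt{\alpha^2+\rho^2}\le3Z$ with $\alpha,\rho\in\mathcal G$ and $\rho>0$. Expand the kernel of $u\mapsto\phi(Ru)$ on the unit sphere as $\sum a_\ell\Psi_\ell$, where $\sum a_\ell\le1$. Split $f(Ru)=\sum_\ell f_\ell(u)$ accordingly.

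By (4), the terms with $\ell>\ell_*:=\lceil(3Z/\eta)^2\rceil$ have total norm at most $\eta$. By (5), for $1\le\ell\le\ell_*$,
$$f_\ell(u)=\sum_{p\in I_\ell}T_{\ell p}u^{\otimes p},\qquad\|T_{\ell p}\|_F^2\le2.$$
There are at most $4\ell_*^3$ pairs $(\ell,p)$. Put $\theta=\eta/(4\ell_*^3)$ and $\Theta=2\ln(4/\theta^2)$.

For each pair, choose a maximal subset of $\{u:|T_{\ell p}u^{\otimes p}|>\theta\}$ whose distinct members satisfy $|\langle u,u'\rangle|^p\le\theta^2/4$. For any $\nu$ such members, the Gram matrix of their tensor powers has norm at most $1+\nu\theta^2/4$. Hence $\nu\theta^2\le2(1+\nu\theta^2/4)$, so $\nu\le4/\theta^2$.

Let $\mathcal C$ be the union of these subsets over all $R,\ell,p$, together with one arbitrary unit vector. Then $\log|\mathcal C|=O(\lambda)$. By maximality and $\langle u,c\rangle^2\le e^{-|\Pi_cu|^2}$,
$$p\min_{c\in\mathcal C}|\Pi_cu|^2>\Theta\quad\Longrightarrow\quad|T_{\ell p}u^{\otimes p}|\le\theta.\tag{6}$$

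**Step 2: the queries.** Draw a scaled Gaussian matrix $\Omega$ with $O(\lambda)$ rows. By the Johnson–Lindenstrauss lemma, with probability $1-2^{-\lambda}$ it preserves all distances $|z-\alpha c|$, for $\alpha\in\mathcal G$ and $c\in\mathcal C$, within factors in $[1/2,3/2]$. Assume this event.

Read $\Omega z$ to Euclidean accuracy $\eta$ with $O(\lambda^2)$ linear queries. Choose the point $\alpha'c$ whose image is closest to this estimate. Then
$$|\Pi_cz|\le|z-\alpha'c|\le3\min_{c'\in\mathcal C}|\Pi_{c'}z|+7\eta.$$
Set $\Pi=\Pi_c$. With $O(\lambda)$ more queries of degree at most two, find $\alpha,\rho\in\mathcal G$ such that $|\alpha-\langle z,c\rangle|\le\eta$ and $|\Pi z|<\rho\le|\Pi z|+\eta$.

If $\rho\le100\eta$, the constant $f(\alpha c)$ has error at most $101\eta$. Otherwise put
$$v=\Pi z/|\Pi z|,\qquad y=\alpha c+\rho v,\qquad R=|y|,\qquad s=\rho/R.$$
Then $|y-z|\le2\eta$. For every $c'\in\mathcal C$, we have $|\Pi_{c'}y|\ge(\rho-8\eta)/3-2\eta\ge\rho/4$.

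**Step 3: the polynomial.** Call $\ell\in[1,\ell_*]$ *far* if $\mu_\ell s^2>64\Theta$. By (6), the far terms contribute at most $\eta$ at $y/R$. Let $\mathcal N$ be the remaining indices in $[0,\ell_*]$. For unit vectors $v'\perp c$, define
$$\tilde f(v')=\sum_{\ell\in\mathcal N}f_\ell\big((\alpha c+\rho v')/R\big).$$
This function depends only on the leaf, and $|f(z)-\tilde f(v)|\le4\eta$. It is bounded by the kernel
$$\tilde{\mathcal K}(\zeta)=\sum_{\ell\in\mathcal N}a_\ell\Psi_\ell(1-s^2+s^2\zeta)=\sum_jb_j\tilde\Psi_j(\zeta),$$
where $\tilde\Psi_j$ are the Gegenbauer polynomials for $c^\perp$. Dropping indices only decreases feature distances, so $\tilde{\mathcal K}(1)-\tilde{\mathcal K}(\zeta)\le\rho^2(1-\zeta)$. Thus (4) gives $\sum_{j\ge1}b_j\le\rho^2$.

For nonzero $\ell\in\mathcal N$ and $p\in I_\ell$, we have
$$(1-s^2+s^2\zeta)^p=\mathbb E\zeta^Y,\qquad Y\sim{\rm Bin}(p,s^2),\qquad\mathbb EY\le256\Theta.$$
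For $J=\lceil1536\Theta\rceil$, the Chernoff bound gives $\Pr[Y>J]\le2^{-J}$. The Gegenbauer coefficients of $\zeta^j$ are nonnegative, sum to one, and vanish above degree $j$. Kernel domination implies domination of these coefficients. Therefore (5) gives
$$\sum_{j>J}b_j\le8\ell_*^22^{-J}\le\eta^2.$$

Split $\tilde f$ into the parts with $j=0$, $1\le j\le J$ and $j>J$. The first is a constant $A_0$ of norm at most one. The last has norm at most $\eta$. By (5) in $c^\perp$, the middle part is bounded by $2\rho^2\sum_{p=1}^P\zeta^p$, where $P=4J^2$. Hence it equals $\rho\sum_pA_pv'^{\otimes p}$ with $\sum_p\|A_p\|_F^2\le2$.

Finally, $\Pi z/\rho$ is $v$ times a number in $[1-\eta/\rho,1]$. Substituting it for $v$ changes the model by at most $2P^2\eta$. Since $P=O(C_0^2\lambda^2)$, the total error is at most $2^{-\lambda}$ for large $C_0$. ∎

### A.4 Theorem 4: Simulation

**Sketches.** For a random vector $X$, define the norm $\|X\|_*=\|\mathbb EXX^\top\|^{1/2}$. For independent $X_1,\dots,X_p$, the second moment of their tensor product is the tensor product of their second moments. Hence
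$$\mathbb E|A(X_1\otimes\cdots\otimes X_p)|\le\|A\|_F\prod_q\|X_q\|_*.\tag{7}$$

Suppose $|u|\le\nu$. For a standard Gaussian vector $g$ and an independent uniform $U\in[0,1]$, the vector
$$\nu\sqrt{\pi/2}\;\mathbf 1[|u|>\nu U]\;{\rm sign}\langle g,u\rangle\;g$$
has mean $u$ and second moment at most $(\pi/2)\nu^2I$. It is determined by the randomness and two queries about $u$ of degree at most two. The average $\hat u$ of $s$ independent copies satisfies
$$\|u-\hat u\|_*\le4\nu/(3\sqrt s).\tag{8}$$

**Parameters.** Let $B=\sqrt M\ge2^r$ and $\lambda=\lceil C_1L\rceil$, and take $P$ from Lemma 3. Set
$$G=200BP^2k/\delta,\qquad\bar a=\lceil\log(2kG^k/\delta)\rceil,\qquad s=\big(8(\bar a+1)P2^r\big)^2.$$
We have $\bar a=O(L\log C_1)$. A large absolute $C_1$ therefore ensures $\bar a\le\lambda$ and $kH2^{-\lambda}\le\delta/2$. Also $\bar a/k\le\log B+O(\log(L/\delta))$, so $\bar a/r\le k\bar\tau$.

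**Invariant.** The tree has one stage for each step $h_i$. After stage $i$, the current node specifies polynomial maps $p_{i,a}$ at *levels* $a=0,\dots,\bar a$. Their sum $\tilde z_i$ simulates the state of the chain. On every path we will have
$$\deg p_{i,a}\le D_i(a/r).\tag{9}$$
Fix an input $x$. We show that, if the earlier stages succeeded, stage $i$ succeeds with conditional probability at least $1-\delta/k$, meaning that
$$\sum_a2^a|p_{i,a}(x)|\le G^i,\qquad|\tilde z_i(x)-h_i(\tilde z_{i-1}(x))|\le2G^i2^{-\bar a}.\tag{10}$$
Initially $p_{0,0}(x)=x$, and the other levels are zero.

**Construction of stage $i$.** Write $\Gamma=G^{i-1}$ and $p_a=p_{i-1,a}$, with $p_a=0$ for $a>\bar a$. For each head $(W,\phi,Q)$ with $W\ne0$, apply Lemma 3 to $W/\|W\|_F$ at the point $Q\tilde z_{i-1}(x)$. After earlier successes, this point has norm at most $\Gamma\le2^\lambda$.

Let $a_0\ge0$ be the least integer with $2^{a_0}\rho\ge P\Gamma$. Define
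$$u_0=\rho^{-1}\Pi Q\sum_{a\le a_0}p_a,\qquad u_e=\rho^{-1}\Pi Qp_{a_0+e}\quad(1\le e\le\bar a).$$
If (2) holds, then $|\sum_eu_e(x)|\le1$ and $\rho\le2\Gamma$. The invariant gives $\sum_{e\ge1}2^e|u_e(x)|\le1/P$. Consequently,
$$2^{a_0}\rho\le2P\Gamma,\qquad\sum_{e\ge0}2^e|u_e(x)|\le1+2/P\le3.\tag{11}$$

For each tensor position $q\in[P]$ and each $e$, take an independent $s$-copy sketch $\hat u_{qe}$ of $u_e(x)$, with $\nu=3\cdot2^{-e}$. At the resulting node, each sketch is a constant vector. In position $q$, use the polynomial identity
$$\Pi Q\tilde z_{i-1}/\rho=\sum_e\hat u_{qe}+\sum_e(u_e-\hat u_{qe}).$$
Assign level $e$ to the piece $\hat u_{qe}$ and level $e+r$ to the *residual* $u_e-\hat u_{qe}$.

Multiply the model (2) by $\|W\|_F$ and expand it multilinearly. Give each term level $a_0$ plus the sum of the levels of its pieces. Give the constant $\|W\|_FA_0$ level zero. Give the skip term $Vp_a$ level $a+r$. Let $p_{i,b}$ be the sum of all terms of level $b$, over all heads and the skip connection, and discard levels above $\bar a$.

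**Degrees.** A head term without residuals is constant. Otherwise, suppose it has $j$ residuals, whose largest index is $e$. Its level is at least $a_0+e+rj$, and its degree is at most $jD_{i-1}((a_0+e)/r)$. Thus (1) gives (9). Skip terms are covered by (1) with $j=1$.

**Sizes.** The local models all satisfy (2), except with probability $\delta/(2k)$. Condition on them. By (8) and (11), the pieces in any one tensor position, evaluated at $x$, satisfy
$$\sum_{\rm pieces}2^{\rm level}\|{\rm piece}\|_*\le1+\frac2P+\frac{4(\bar a+1)(1+2^r)}{\sqrt s}\le1+\frac3P.$$
Different positions use independent sketches. By (7), the terms of one head, including the discarded ones, satisfy
$$\mathbb E\sum_{\rm terms}2^{\rm level}|{\rm term}(x)|\le\|W\|_F\Big(1+2^{a_0}\rho\sum_{p=1}^P2(1+3/P)^p\Big)\le82\|W\|_FP^2\Gamma.$$
The skip terms contribute at most $2^r\Gamma\le B\Gamma$. The total expectation is thus at most $100BP^2\Gamma$.

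By Markov's inequality, this weighted sum is at most $G^i$, except with probability $\delta/(2k)$. In that case the discarded terms have total norm at most $G^i2^{-\bar a}$. The local models add error at most $B2^{-\lambda}\le G^i2^{-\bar a}$. This proves (10).

**Conclusion.** The tree outputs $\tilde z_k$. All stages succeed with probability at least $1-\delta$. Each step has Lipschitz constant at most $1+B\le G$, so the final error is then at most $2kG^k2^{-\bar a}\le\delta$.

Each head uses $O(\lambda^2+P\bar as)=O(L^94^r)$ queries. The bound on leaf degrees follows from (9). Queries have degree at most $2\max_{0\le i<k}D_i(k\bar\tau)$, and for $1\le i<k$,
$$D_i(k\bar\tau)\le(k\bar\tau/i)^i\le3^{k-i}\bar\tau^i\le\max(\bar\tau,3)^k.\qquad∎$$

### A.5 Theorem 5: Root Law

Put $D=D_k(k\tau)$. Parts (b) and (c) follow by applying Lemma 2 to the degree-$D$ truncation of $F_g$, which has $O(m)$ monomials. For (a), assume $\kappa>0$ and fix $0<\epsilon<\kappa$.

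**Claim.** *There is $c>0$, independent of $m$, such that for every polynomial map $q$ of degree at most $D$, the set $E=\{x:|q(x)-F_g(x)|^2\le\kappa-\epsilon\}$ has probability at most $e^{-cm}$.*

View $x$ as an $m\times b$ matrix. Draw $\ell$ independent copies of each column. For $\omega\in[\ell]^b$, let $x^\omega$ use copy $\omega_a$ of column $a$. Replicating one column at a time and applying Jensen's inequality gives
$$\Pr[x^\omega\in E\text{ for all }\omega]\ge\Pr[E]^{\ell^b}.\tag{12}$$

Let $\mathcal V$ be the span of the functions on $[\ell]^b$ that depend on at most $D$ coordinates. Each coordinate of $\omega\mapsto q(x^\omega)$ lies in $\mathcal V$. Let $Y_j\in[0,1]$ be the mean squared distance from $\omega\mapsto g(x_j^\omega)$ to $\mathcal V$. The $Y_j$ are i.i.d., and the event in (12) implies $\frac1m\sum_jY_j\le\kappa-\epsilon$.

Given the copies, let $\pi$ be the law of $x_j^\omega$ for uniform $\omega$. The coordinates of $\omega$ are independent, so conditional expectation given $x_j^\omega$ maps $\mathcal V$ to polynomials of degree at most $D$. By Jensen's inequality,
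$$Y_j\ge\min_{\deg p\le D}\mathbb E_\pi(g-p)^2\ge\kappa\min_y2^b\pi(y).$$
The last minimum tends to one in probability as $\ell\to\infty$. Fix $\ell$ so that $\mathbb EY_j\ge\kappa-\epsilon/2$. Hoeffding's inequality bounds the left side of (12) by $e^{-m\epsilon^2/2}$. This proves the claim with $c=\epsilon^2/(2\ell^b)$.

Now choose $0<\gamma<1$ so that $k\tau/(1-\gamma)<\lfloor k\tau\rfloor+1$. Apply Theorem 4 with a small fixed $\delta$ and $r=\lfloor\frac{1-\gamma}2\log m\rfloor$. Then $\bar\tau=\tau/(1-\gamma)+o(1)$, so the leaves have degree at most $D$ for large $m$. The depth is at most $m^{1-\gamma+o(1)}=o(m)$.

By (3) and the claim, the error is at least
$$(\sqrt{\kappa-\epsilon}-\delta)^2(1-\delta-o(1)).$$
Let $\delta$ and $\epsilon$ tend to zero. ∎

### A.6 Theorem 6: Parities

The upper bound is Lemma 2(b) with $j_i=\lceil n^{1/k}\rceil$. For the lower bound, let $S_1,\dots,S_m$ partition $[n]$ into blocks of size $m$, and let $F$ be the corresponding target.

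**Claim.** *There is an absolute $\epsilon_1>0$ such that, for large $n$, every $q$ of degree at most $n^{1/100}$ satisfies $\Pr[|q-F|^2\le\epsilon_1]\le4e^{-m/600}$.*

Write $q=(q_1,\dots,q_m)/\sqrt m$. For $I\subseteq[m]$, let
$$E_I=\{x:|q_j(x)-\chi_{S_j}(x)|\le1/3\text{ for all }j\in I\}.$$
The event in the claim is covered by the sets $E_I$ with $|I|\ge(1-9\epsilon_1)m$. For small $\epsilon_1\le1/18$, there are at most $e^{m/600}$ such sets. It therefore suffices to prove $\Pr[E_I]\le4e^{-m/288}$ whenever $|I|\ge m/2$.

The map $u\mapsto(3u-u^3)/2$ reduces a distance $\xi\le1/3$ from $\pm1$ to at most $5\xi^2/3$. Iterating it gives polynomials $\tilde q_j$ of degree $O(n^{1/100}\log^2m)\le\sqrt m/24$ that are within $1/(10m)$ of $\chi_{S_j}$ on $E_I$, for $j\in I$.

For $U\subseteq[n]$, let $J=\{j\in I:|U\cap S_j|>m/2\}$. Obtain $U'$ by complementing $U$ inside the blocks in $J$. On $E_I$,
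$$\Big|\chi_U-\chi_{U'}\prod_{j\in J}\tilde q_j\Big|\le e^{1/10}-1<1/2.\tag{13}$$

For uniform $U$, Khintchine's inequality gives $\mathbb E\big||U\cap S_j|-m/2\big|\ge\sqrt{m/8}$. Hence $\mathbb E|U'|\le n/2-m^{3/2}/6$. Changing one element of $U$ changes $|U'|$ by at most one. By the bounded differences inequality, $|U'|\le n/2-m^{3/2}/12$ for all but an $e^{-m/72}$ fraction of sets $U$. For these sets, the approximant in (13) has degree at most $n/2-m^{3/2}/24$.

Let $\mathcal U\subseteq\mathbb R^{E_I}$ be spanned by the polynomials of at most that degree and by the exceptional characters. Hoeffding's inequality gives $\dim\mathcal U\le2\cdot2^ne^{-m/288}$. Restricted to $E_I$, the characters satisfy $\sum_U\chi_U\chi_U^\top=2^n{\rm Id}$. Therefore
$$2^n(|E_I|-\dim\mathcal U)=\sum_U{\rm dist}(\chi_U,\mathcal U)^2\le2^n|E_I|/4.$$
So $|E_I|\le2\dim\mathcal U$, proving the claim.

Suppose now that $(C\tau)^k<n^{1/100}$, with $C$ large. Then $k\le\log n$ and $\tau\le n^{1/100}$. Apply Theorem 4 with $\delta=\sqrt{\epsilon_1}/2$ and $r=\lfloor\frac18\log n\rfloor$. We get $L\le n^{1/100+o(1)}$, $\bar\tau=O(\tau)$, and depth at most $n^{0.44+o(1)}=o(m)$. The leaves have degree at most $n^{1/100}$.

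By (3), $|h-F|>\sqrt{\epsilon_1}/2$ with probability greater than $1/2$. The error therefore exceeds $\epsilon_0:=\epsilon_1/8$. ∎

### A.7 Theorem 7: DNF

Consider $w$ players with public randomness, where player $a$ sees all variables except the column $(x_{ja})_j$. We use two published results about this number-on-the-forehead model.

- The sign of a real polynomial of degree less than $w$ in $n$ Boolean variables can be computed with error $\epsilon$ using ${\rm poly}(w,\log n,\log(1/\epsilon))$ bits (Nisan, 1993).
- Computing $f$, the complement of set disjointness, with error $1/3$ requires $\Omega(\sqrt m/(2^ww))$ bits (Sherstov, 2014).

By the minimax principle, there is a distribution under which average error $1/3$ requires $\Omega(m^{3/8}/\log m)$ bits. Fix this distribution.

Suppose a chain has error at most $1/20$ and $(C\tau)^k<w$. Apply Theorem 4 with $\delta=1/100$ and $r=\lfloor\frac1{16}\log m\rfloor$. Here $L$ is polylogarithmic in $m$ and $\bar\tau=O(\tau)$. The tree has depth at most $m^{1/4+o(1)}$. For large $C$, all its queries and leaves have degree less than $w$.

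Append a query comparing the leaf value with $1/2$. By Markov's inequality, the answer differs from $f$ with probability at most $0.05/0.49^2+0.01<0.22$. The players simulate the queries by Nisan's protocol, adding total error at most $0.01$. They use $m^{1/4+o(1)}$ bits, a contradiction.

For the upper bound, put $j=\lceil w^{1/k}\rceil$. Let $z_i$ list the $0/1$ conjunctions of consecutive groups of $j^i$ variables in each term, allowing a shorter last group, and divide by $\sqrt{mw}$. Each coordinate is a product of at most $j$ affine functions of $z_{i-1}$, with coefficients $O(\sqrt{mw})$. The degree-$j$ polynomial kernel computes this step at cost $(mw)^{O(j)}$. Finally,
$$f=\sqrt{mw}\,\min\big(|z_k|,1/\sqrt{mw}\big)$$
is a step of cost $mw$. ∎

### A.8 Extension to Hölder Features

Suppose the feature maps in Definition 1 satisfy $|\phi(z)-\phi(z')|\le|z-z'|^{1/2}$ in place of the Lipschitz condition, and let $M\ge2$. For $0<\gamma\le1$, such a map is $1/\gamma$-Lipschitz on a maximal $\gamma^2$-separated set. Kirszbraun's theorem extends this restriction to a $1/\gamma$-Lipschitz map $\phi_1$ into the closed span of the features, with $|\phi_1-\phi|\le2\gamma$.

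Invariance gives isometries $U_O$ with $\phi(Oz)=U_O\phi(z)$. The Haar average $\int U_O^{-1}\phi_1(Oz)\,dO$ is invariant and keeps both bounds. Dividing it by $3/\gamma$ normalizes it.

Replace the steps from last to first. At step $i$, take $\gamma_i=\epsilon/(2k\sqrt M\Lambda_i)$, where $0<\epsilon\le1$ and $\Lambda_i=\prod_{l>i}(1+\sqrt M/\gamma_l)$ bounds the Lipschitz constant of the steps already replaced. Each replacement changes the output by at most $\epsilon/k$. The result is a $(k,H,(kM/\epsilon)^{O(2^k)})$-chain within $\epsilon$ of the original. For constant $k$, the superpolynomial lower bounds of Theorems 6 and 7 therefore persist, with slightly smaller error thresholds. ∎
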